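\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

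\title{\textbf{A Proof that Every Measurement System\\ Can Be Made Fully Democratic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{compressive sensing} (CS), measurements are called \emph{democratic} if it matters only how many of them arrive, and not which. The known guarantees against adversarial losses require that a fixed fraction of the measurements survive, or that the number of survivors be known in advance. We remove both requirements. We construct an $M\times M$ mixing matrix that can be applied to the output of any linear measurement system. For every $m$ simultaneously, \emph{any} $m$ of the mixed measurements reproduce the \emph{first} $(1-\eps)m$ original ones, up to a small leakage. As a result, there is a single matrix from which any $O(K\log(eN/K))$ rows stably recover every $K$-sparse signal in $\reals^N$, for all $K$ and however large $M$ is. Even the sharp phase transitions of Gaussian matrices are retained. The price is $O(\log M\,(\log\log M)^7)$ extra bits of precision per measurement. We also show that on the order of $\log M$ bits are necessary, and that a matrix with the restricted isometry property of large order can never be democratic in this full sense.
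\end{abstract}

\section{Introduction}

In \emph{compressive sensing} (CS), a signal $\vx\in\reals^N$ is recorded through $M$ linear measurements
\begin{equation}
\vy=\bPhi\vx .
\end{equation}
If $\vx$ is close to a $K$-sparse vector, then on the order of $K\log(eN/K)$ random measurements permit stable reconstruction, and no matrix can do with fewer~\cite{FR}. Random measurements are also said to be \emph{democratic}. None of them is more important than another, so the quality of the reconstruction ought to depend only on how many reach the decoder. This paper asks whether that statement can be made literally true.

Davenport, Laska, Boufounos, and Baraniuk~\cite{DLBB,LBDB} pointed out that the question is trivial for losses that are independent of the measurements, and that the real test is an adversary who chooses what to delete. They quantified democracy by means of the \emph{restricted isometry property} (RIP).

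\begin{definition}
A matrix $\bPhi$ has the RIP of order $K$ with constant $\delta$ if
$\bigl|\|\bPhi\vx\|_2^2-\|\vx\|_2^2\bigr|\le\delta\|\vx\|_2^2$ for every $K$-sparse $\vx$.
\end{definition}

We write $[n]=\{1,\dots,n\}$. The submatrix of $\bPhi$ with rows in $\Gamma$ is $\bPhi^\Gamma$. A set in the subscript selects columns of a matrix or entries of a vector. The operator norm is $\|\cdot\|$, and logarithms are natural.

In~\cite{DLBB}, a matrix is called democratic if $\bPhi^\Gamma$ has the RIP whenever $|\Gamma|\ge M-D$, and Gaussian matrices with $M=O\bigl((K+D)\log\frac{N+M}{K+D}\bigr)$ rows are shown to qualify. Han and Xu~\cite{HX} later found the fraction of erasures that a Gaussian matrix tolerates for a given $\delta$. With wider isometry bounds one can erase half of the rows~\cite{VX}, or any fixed fraction~\cite{HX}. Bernoulli and structured matrices are treated in~\cite{Lu,ZGLS}. In all of these results a constant fraction of the rows survives. If only $m\ll M$ rows survive but $m$ is known in advance, one can take about $m/2$ measurements and protect them with an erasure-robust frame~\cite{FM,Wang}. Such a system learns nothing more about $\vx$ when more rows arrive, and guarantees nothing when far fewer do.

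Literal democracy asks for one matrix that serves every $m$. Independent random rows do not provide this, and neither does any other matrix with the RIP of large order. We prove in Theorem~\ref{thm:lower} that a matrix with the RIP of order $n$ always has on the order of $n^{2/3}$ rows from which $\ell_1$-minimization fails to recover some $2$-sparse signal. We therefore let the decoder recombine the measurements that it receives.

\begin{definition}\label{def:full}
Let $\bPhi$ be an $M\times N$ matrix whose columns have norm at most one. We call $\bPhi$ \emph{fully $(C,\delta,\kappa)$-democratic} if, for every $K\le N$ and every $\Gamma\subset[M]$ with
\[
|\Gamma|\ge CK\log(eN/K),
\]
there is a matrix $\mR$ with $\|\mR\|\le\kappa$ such that $\mR\bPhi^\Gamma$ has the RIP of order $K$ with constant $\delta$.
\end{definition}

The number of rows required here does not involve $M$. The parameter $\kappa$ bounds the amplification of noise, so $\log\kappa$ measures the extra precision with which each measurement must be stored.

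The difficulty lies in controlling $\kappa$. If we mix a list of measurements by a Vandermonde matrix with tiny distinct nodes, then any $m$ outputs nearly determine the first $m$ inputs, but $\kappa$ is exponential in $M$. A better idea is to imitate priority encoding transmission~\cite{PET}, which solves the analogous problem for digital packets, and to superimpose a separate erasure code for each dyadic range of $m$. There are about $\log M$ ranges and each code occupies about $\log M$ bits, so this route leads to $\log^2M$ bits. We show that all ranges can share a single budget of $(\log M)^{1+o(1)}$ bits, and that this is optimal up to the $o(1)$.

Section~\ref{sec:main} constructs the mixing matrix and deduces that fully democratic matrices exist. Section~\ref{sec:disc} gives the consequences for signal recovery and examines the cost. Section~\ref{sec:thms} proves the two theorems on which those sections rest.

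\section{Every measurement system can be made democratic}
\label{sec:main}

Think of $\vu\in\reals^M$ as a list of measurements in order of priority. The decoder will recover its first $k$ entries, with a leakage from the later entries that is measured by
\[
\tail_k(\vu)=\Bigl(\sum_{j>k}(k/j)^2u_j^2\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $M\ge16$ and $\eps\in(0,1/2]$ be given, and set
\begin{equation}\label{eq:kappa}
\kappa=\exp\bigl(C_0\,\eps^{-4}\log M\,(\log\log M)^7\bigr),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. There is an $M\times M$ matrix $\mF$ with $\|\mF\|\le1$ that has the following property. For every $\Gamma\subset[M]$ with $k=\lfloor(1-\eps)|\Gamma|\rfloor\ge1$, there is a $k\times|\Gamma|$ matrix $\mR$ with $\|\mR\|\le\kappa$ such that
\begin{equation}\label{eq:main}
\|\mR\mF^\Gamma\vu-\vu_{[k]}\|_2\le\eps\,\tail_k(\vu)
\qquad\text{for all }\vu\in\reals^M .
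\end{equation}
\end{theorem}

\begin{proof}
The property passes to leading square submatrices, so we may assume that $M=2^h$ with $h\ge4$. We take $\mF$ proportional to a product $\mH\mG\mW$. The factor $\mH$ reduces the $\binom Mm$ choices of the adversary to only $(22h)^m$. The factor $\mG$ is Gaussian and handles those choices by a union bound. The factor $\mW$ is diagonal and suppresses the later entries of $\vu$. Set
\[
\chi=(88h)^{-4/\eps},\qquad
\alpha=\frac{\chi\eps}{4e},\qquad
\omega=\frac{\alpha}{10h},\qquad
p=2+\frac2\eps\log\frac{80h}{\alpha\eps}.
\]
Thus $\log(1/\omega)=O(\eps^{-1}\log h)$ and $p=O(\eps^{-2}\log h)$.

\emph{The factor $\mH$.} Identify $[M]$ with the leaves of the binary tree of depth $h$. We apply Theorem~\ref{thm:tree} below with $\xi=\eps/4$ and this $\omega$. It provides a matrix $\mH$ with $M$ rows and $\|\mH\|\le2\sqrt M$. Its columns are arranged in packets of size $B\le2h$, with one packet for each internal node and one extra packet. For a set $\Gamma$ of leaves, let $\Omega(\Gamma)$ be the set of columns in the extra packet and in the packets of the ancestors of $\Gamma$. The theorem states that for every $\Gamma$ of size $m\ge1$ and every vector $\vg$, there is a set $\Lambda$ of at least $(1-\eps/4)m$ columns with
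\begin{equation}\label{eq:H}
\|\vg_\Lambda\|_2\le\omega\|\vg_{\Omega(\Gamma)}\|_2+\kappa_0\|\mH^\Gamma\vg\|_2 ,
\qquad \log\kappa_0=O(\eps^{-4}h\log^7h).
\end{equation}
Moreover, $\Lambda\subset\Omega(\Gamma_0)$ for some $\Gamma_0\subset\Gamma$ with $|\Gamma_0|\le m/h$.

We may shrink $\Lambda$ to size $q=\lceil(1-\eps/4)m\rceil$ and enlarge $\Gamma_0$ to size $\lfloor m/h\rfloor$. There are at most $M^{m/h}=2^m$ sets of $\lfloor m/h\rfloor$ leaves, and each has $|\Omega(\Gamma_0)|\le B(1+m)\le4hm$. Hence $\Lambda$ belongs to a family $\mathcal L_m$, independent of $\Gamma$ and $\vg$, with
\[
|\mathcal L_m|\le2^m\binom{4hm}{m}\le(22h)^m .
\]

\emph{The factor $\mG$.} Let $\mG$ have one row for each column of $\mH$, $M$ columns, and i.i.d.\ $\mathcal N(0,1)$ entries. For $2\le m\le M$ put $n=\lfloor(1-\eps/2)m\rfloor\ge1$. We claim that with positive probability
\begin{align}
\sigma_{\min}\bigl(\mG^\Lambda_{[n]}\bigr)&\ge\alpha\sqrt m
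&&\text{for all such $m$ and all }\Lambda\in\mathcal L_m,\label{eq:Glow}\\
\bigl\|\mG^{\Omega(\Gamma)}_{[r]}\bigr\|&\le4h\sqrt{|\Gamma|}+\sqrt r
&&\text{for all nonempty $\Gamma$ and all }r\le M.\label{eq:Gup}
\end{align}
Since $q-n+1\ge\eps m/4$ and $q\le m$, Lemma~\ref{lem:gauss} shows that one instance of \eqref{eq:Glow} fails with probability at most $\chi^{\eps m/4}=(88h)^{-m}$. These probabilities add up to at most $\sum_m4^{-m}\le1/3$. If $|\Gamma|=m$, then $|\Omega(\Gamma)|\le4h^2m$, so one instance of \eqref{eq:Gup} fails with probability at most $e^{-2h^2m}$. There are at most $M^{m+1}\le4^{hm}$ such instances, and again the total is below $1/3$. Fix a $\mG$ that satisfies both conditions. Note that $\|\mG\|\le5h\sqrt M$.

\emph{The factor $\mW$.} Let $\mW=\mathrm{diag}(j^{-p})_{j\in[M]}$ and $\mF=\mH\mG\mW/(10hM)$, so that $\|\mF\|\le1$. Fix $\Gamma$ of size $m$ with $k\ge1$, and note that $k\le n\le m$. Given $\vu$, put $\vz=\mW\vu$ and $\vg=\mG\vz$, and let $\Lambda\in\mathcal L_m$ be as in \eqref{eq:H}. Define
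\[
\Sigma=\sum_{l\ge1}2^{l/2}\Bigl(\sum_{2^{l-1}n<j\le2^ln}z_j^2\Bigr)^{1/2}.
\]
By \eqref{eq:Gup}, the first $n$ entries of $\vz$ contribute a vector of norm at most $5h\sqrt m\,\|\vz_{[n]}\|_2$ to $\vg_{\Omega(\Gamma)}$. The remaining entries contribute one of norm at most $5h\sqrt m\,\Sigma$. Since $\Lambda\subset\Omega(\Gamma)$, inequalities \eqref{eq:Glow} and \eqref{eq:H} give
\begin{align*}
\alpha\sqrt m\,\|\vz_{[n]}\|_2
&\le\|\vg_\Lambda\|_2+5h\sqrt m\,\Sigma\\
&\le5h\omega\sqrt m\,\|\vz_{[n]}\|_2+10h\sqrt m\,\Sigma+\kappa_0\|\mH^\Gamma\vg\|_2 .
\end{align*}
We have $5h\omega=\alpha/2$ and $\|\vu_{[k]}\|_2\le k^p\|\vz_{[n]}\|_2$. Therefore
\[
\|\vu_{[k]}\|_2\le\frac{20h}{\alpha}\,k^p\Sigma+\frac{20hM^{p+1}\kappa_0}{\alpha}\,\|\mF^\Gamma\vu\|_2 .
\]
In the $l$th term of $\Sigma$ we have $2^l\le2j/k$. Every $j>n$ also satisfies $k/j\le(1-\eps)/(1-\eps/2)\le1-\eps/2$. By the Cauchy--Schwarz inequality and the choice of $p$,
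\[
k^p\Sigma\le2\Bigl(\sum_{j>n}(k/j)^{2p-2}u_j^2\Bigr)^{1/2}
\le2(1-\eps/2)^{p-2}\,\tail_k(\vu)\le\frac{\alpha\eps}{40h}\,\tail_k(\vu).
\]
For $C_0$ large, the coefficient of $\|\mF^\Gamma\vu\|_2$ above is at most $\kappa/2$. We conclude that
\begin{equation}\label{eq:quad}
\|\vu_{[k]}\|_2^2\le\eps^2\,\tail_k(\vu)^2+\kappa^2\|\mF^\Gamma\vu\|_2^2
\qquad\text{for all }\vu .
\end{equation}

It remains to produce $\mR$, which we do as in Douglas's factorization lemma~\cite{Douglas}. Write $\tail_k(\vu)=\|\mathbf T\vu\|_2$ with $\mathbf T$ diagonal. By \eqref{eq:quad}, the map $(\eps\mathbf T\vu,\kappa\mF^\Gamma\vu)\mapsto\vu_{[k]}$ is a well-defined linear contraction on its domain. Extending it by zero on the orthogonal complement gives a matrix $[\mathbf X~\mathbf Y]$ of norm at most one with $\vu_{[k]}=\eps\mathbf X\mathbf T\vu+\kappa\mathbf Y\mF^\Gamma\vu$. The matrix $\mR=\kappa\mathbf Y$ satisfies \eqref{eq:main}.
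\end{proof}

The matrix $\mF$ does not depend on the system whose output it mixes, and $\mR$ can be computed from $\mF^\Gamma$ with one pseudoinverse. To apply Theorem~\ref{thm:main} we use the following bound. If $\|\vu_{[\min(2^lk,M)]}\|_2^2\le b^22^lk$ for all $l\ge1$, then
\begin{equation}\label{eq:tail}
\tail_k(\vu)^2\le\sum_{l\ge1}4^{1-l}b^22^lk=4b^2k .
\end{equation}

\begin{theorem}\label{thm:cs}
Let $\mF$, $\Gamma$, $k$, and $\mR$ be as in Theorem~\ref{thm:main}, and let $\bPsi$ be an $M\times N$ matrix. If $n^{-1/2}\bPsi^{[n]}$ has the RIP of order $K$ with constant $\delta_0<1$ for all $k\le n\le M$, then $k^{-1/2}\mR(\mF\bPsi)^\Gamma$ has the RIP of order $K$ with constant $\delta_0+13\eps$.

Consequently, for every $\delta\in(0,1)$ there are constants $C_1$ and $C_2$ such that, for all $M\ge16$ and all $N$, there is an $M\times N$ matrix that is fully $\bigl(C_1,\delta,M^{C_2(\log\log M)^7}\bigr)$-democratic.
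\end{theorem}

\begin{proof}
Let $\vx$ be a $K$-sparse unit vector and put $\vu=\bPsi\vx$. Then \eqref{eq:tail} applies with $b^2=2$. By \eqref{eq:main}, the vector $k^{-1/2}\mR\mF^\Gamma\bPsi\vx$ is within $3\eps$ of $k^{-1/2}\bPsi^{[k]}\vx$. Their squared norms differ by at most $6\sqrt2\,\eps+9\eps^2\le13\eps$, which proves the first claim.

Now let $\bPsi$ have independent uniform $\pm1$ entries. By \cite[Theorem 9.2]{FR}, there are $C',c'>0$, depending only on $\delta$, such that if $n\ge C'K\log(eN/K)$, then $n^{-1/2}\bPsi^{[n]}$ has the RIP of order $K$ with constant $\delta/2$ except with probability $2e^{-c'n}$. For each $n$ apply this with the largest admissible $K$. If $C'\ge3$ is large enough, the failure probabilities add up to less than $1/2$. Fix a $\bPsi$ for which none of these events fails, and take $\eps=\delta/26$ and $\bPhi=M^{-1/2}\mF\bPsi$. The columns of $\bPhi$ have norm at most one. If $|\Gamma|\ge2C'K\log(eN/K)$, then $k\ge|\Gamma|/2$, and the first claim shows that $\sqrt{M/k}\,\mR\bPhi^\Gamma$ has the required RIP.
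\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Robustness and sharp thresholds}

Suppose that $\bPhi$ is fully $(C_1,\delta,\kappa)$-democratic with $\delta<\sqrt2-1$, and that we receive $\vy=\bPhi^\Gamma\vx+\ve$ with $\|\ve\|_2\le e_0$. Let $K$ be any integer for which $\Gamma$ is large enough to give the RIP of order $2K$. By~\cite{Candes}, minimizing $\|\vx'\|_1$ subject to $\|\mR(\bPhi^\Gamma\vx'-\vy)\|_2\le\kappa e_0$ yields an estimate with
\begin{equation}
\|\vx-\widehat\vx\|_2\le C_3\frac{\|\vx-\vx_K\|_1}{\sqrt K}+C_3\kappa e_0 ,
\end{equation}
where $\vx_K$ is a best $K$-term approximation of $\vx$. Thus the error follows the optimal CS rate over the whole range of $|\Gamma|$, from $M$ down to $O(\log N)$. In the stability argument of~\cite{DLBB}, by comparison, each unplanned loss lowers the guaranteed order of the RIP by one, so the guarantee ends after $K$ such losses.

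The constants in the number of measurements can be preserved as well. For a set $\mathcal S$ of unit vectors, let $w(\mathcal S)=\mathbb E\sup_{\vx\in\mathcal S}\langle\vg,\vx\rangle$ be its Gaussian width, where $\vg$ is a standard Gaussian vector.

\begin{corollary}\label{cor:gordon}
Let $\mF$ be as in Theorem~\ref{thm:main} with $\eps<1/5$. Let $\bPhi=\mF\bPsi$, where $\bPsi$ is $M\times N$ with i.i.d.\ $\mathcal N(0,1)$ entries. Let $\mathcal S$ be a set of unit vectors, let $t>0$, and let $k\le M$ be an integer with $(1-5\eps)\sqrt k\ge w(\mathcal S)+t+1$. Then with probability at least $1-2e^{-t^2/2}$,
\[
\|\bPhi^\Gamma\vx\|_2\ge\eps\sqrt k/\kappa
\qquad\text{for all }\vx\in\mathcal S\text{ and all }\Gamma\text{ with }|\Gamma|\ge k/(1-\eps).
\]
\end{corollary}

\begin{proof}
Write $w=w(\mathcal S)$. Gordon's theorem~\cite{Gordon} and Gaussian concentration show that each of the bounds
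\[
\inf_{\vx\in\mathcal S}\|\bPsi^{[n]}\vx\|_2\ge\sqrt n-1-w-s,
\qquad
\sup_{\vx\in\mathcal S}\|\bPsi^{[n]}\vx\|_2\le\sqrt n+w+s
\]
fails with probability at most $e^{-s^2/2}$. Use the first with $n=k$ and $s=t$. Use the second with $n=\min(2^lk,M)$ and $s=2^{l/2}t$ for every $l\ge1$. We may assume that $e^{-t^2/2}\le1/2$, and then the failure probabilities add up to at most $2e^{-t^2/2}$. When all these bounds hold, \eqref{eq:tail} with $b=2$ gives $\tail_k(\bPsi\vx)\le4\sqrt k$ on $\mathcal S$. After discarding rows we may assume that $\lfloor(1-\eps)|\Gamma|\rfloor=k$. Then \eqref{eq:main} yields
$\kappa\|\bPhi^\Gamma\vx\|_2\ge\sqrt k-1-w-t-4\eps\sqrt k\ge\eps\sqrt k$.
\end{proof}

A convex program recovers a signal exactly when the null space of the matrix misses the set $\mathcal S$ of its unit descent directions. For independent Gaussian rows, the transition from failure to success occurs at about $w(\mathcal S)^2$ rows~\cite{CRPW,ALMT}. This covers the Donoho--Tanner curve for sparse vectors~\cite{DT} and the corresponding curve for low-rank matrices. Take $\eps=1/\log\log M$, which changes the exponent $7$ in \eqref{eq:kappa} to $11$. Corollary~\ref{cor:gordon} then says that, as $w(\mathcal S)\to\infty$, \emph{any} $(1+o(1))w(\mathcal S)^2$ rows suffice, even if they are chosen with knowledge of both the matrix and the signal.

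The experiment in~\cite{DLBB} suggested that protection against $D$ erasures takes $CD$ additional independent rows, with $C>1$. With mixed rows it takes $D+o(w(\mathcal S)^2)$, for every $D$.

Nothing here is tied to random or sparse models. Let the rows of $\bPsi$ be the first $M$ elements of any orthonormal basis, and let $\mathbf P_k$ be the projector onto the first $k$ of them. From $\vy=(\mF\bPsi)^\Gamma\vx+\ve$ form the linear estimate $\widehat\vx=(\bPsi^{[k]})^T\mR\vy$. Then \eqref{eq:main} gives
\[
\|\vx-\widehat\vx\|_2\le\sqrt{1+\eps^2}\,\|\vx-\mathbf P_k\vx\|_2+\kappa\|\ve\|_2 .
\]
Any $m$ mixed coefficients are therefore about as useful as the $(1-\eps)m$ leading Fourier or wavelet coefficients. This is a worst-case form of the holographic representations proposed in~\cite{BHN}.

\subsection{The price of full democracy}

Theorem~\ref{thm:lower} below concerns a matrix with columns of norm at most one, from any $m$ rows of which $\ell_1$-minimization recovers all $2$-sparse signals. It shows that for every $n\le N-2$, such a matrix maps some $n$-sparse unit vector to a vector of norm at most $76m^{3/2}/n$. This has two consequences.

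First, full democracy is incompatible with the ordinary RIP. If $\bPhi$ has the RIP of order $n$ with constant $\delta<1$, then the theorem, applied to $\bPhi/\sqrt{1+\delta}$, forces $m\ge c_\delta n^{2/3}$. Full democracy would require $m=O(\log N)$.

Second, noise must be amplified by a power of $M$. Let $M\le N$, and let $\bPhi$ be fully $(C,\delta,\kappa)$-democratic with $C\ge3$ and $\delta<\sqrt2-1$. Any $m=\lceil4C\log(eN)\rceil$ rows can be recombined into a matrix with the RIP of order $4$, so they recover all $2$-sparse signals~\cite{Candes}. Now use Definition~\ref{def:full} with $\Gamma=[M]$ and $K=n=\lfloor M/(C\log(eN))\rfloor$, assuming that $n\ge1$. We obtain $\sqrt{1-\delta}\le76\kappa m^{3/2}/n$, and hence
\begin{equation}\label{eq:lower}
\kappa\ge\frac{c\,M}{(C\log(eN))^{5/2}}
\end{equation}
for an absolute constant $c>0$. This cost is incurred even when no measurement is lost.

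For $M\le N\le M^{O(1)}$, Theorem~\ref{thm:cs} and \eqref{eq:lower} place the optimal value of $\log\kappa$ between $(1-o(1))\log M$ and $O(\log M\,(\log\log M)^7)$. We have not removed the iterated logarithms, and we do not know whether $\kappa=M^{O(1)}$ is attainable. Our constants are also far too large for the construction to be used as it stands.

\section{Theorems}
\label{sec:thms}

This section constructs the matrix $\mH$ used in Theorem~\ref{thm:main} and then proves the lower bound. We need two known estimates for Gaussian matrices.

\begin{lemma}\label{lem:gauss}
Let $\mG$ be a $q\times n$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries. Then
$\Prob(\|\mG\|\ge\sqrt q+\sqrt n+t)\le e^{-t^2/2}$ for $t\ge0$. If $s=q-n+1\ge1$ and $\chi\in(0,1)$, then
\[
\Prob\Bigl(\sigma_{\min}(\mG)\le\frac{\chi s}{e\sqrt q}\Bigr)\le\chi^s .
\]
\end{lemma}

The first estimate is \cite[Theorem II.13]{DS}. For $n\ge2$ the second is due to Chen and Dongarra~\cite{CD}; see \cite[Proposition A.3]{HMT}. For $n=1$ it holds because the Gaussian density is at most $(2\pi)^{-q/2}$ and the unit ball has volume at most $(2\pi e/q)^{q/2}$.

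The model for $\mH$ is the Newton polygon~\cite{Koblitz}. The number of zeros of a $p$-adic power series in a disc is governed by the index of its dominant term, and that index decreases as the disc shrinks. Counting zeros with multiplicity also underlies the universally decodable matrices of~\cite{GV}. A power series gives each coefficient its own scale, which costs too much precision. We instead let a whole block of coefficients share one scale, and use randomness to show that a block can account for hardly more zeros than its dimension.

Fix $h\ge4$, $M=2^h$, and $\xi,\omega\in(0,1/2]$, and put $\eta=\xi/(100\log(2h))$. Define
\[
B_0=0,\qquad n_j=\lfloor\eta B_j\rfloor+1,\qquad B_{j+1}=B_j+n_j,\qquad s_j=\lceil\eta n_j\rceil .
\]
Let $J$ be the least index with $B_J\ge h$, and put $B=B_J$, so that $h\le B\le2h$. Since $B_1=1$ and $B_{j+1}\ge(1+\eta)B_j$, we have $J\le2+2\eta^{-1}\log h$.

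Divide $[B]$ into consecutive \emph{blocks} $0,\dots,J-1$ of sizes $n_0,\dots,n_{J-1}$. Divide block $j$ further into at most $\lceil1/\eta\rceil$ consecutive nonempty \emph{groups} of size at most $s_j$. List all the groups in increasing order as $I_0,\dots,I_{Q-1}$, and put $T=hQ\le2h^2$. A \emph{time} $t\in\{0,\dots,T-1\}$ is written $t=dQ+c$ with $0\le c<Q$. We call $d$ its \emph{depth}. We put $I(t)=I_c$, let $i(t)$ be the block containing $I(t)$, and call $|I(t)|$ the \emph{weight} of $t$.

\begin{lemma}\label{lem:generic}
There are $B\times B$ matrices $\mC_0,\dots,\mC_{T-1}$ of norm at most one, and $\mu\in(0,1)$ with $\log(1/\mu)=O(\eta^{-1}\log h)$, such that the following hold.
\begin{enumerate}
\item[(a)] The nonzero entries of $\mC_t$ lie in the rows $I(t)$ and in the columns of the blocks after $i(t)$.
\item[(b)] Let $\vz$ be a unit vector supported on block $j$. Every set of times that have $i(t)<j$ and total weight at least $n_j+s_j-1$ contains a time with $\|\mC_t\vz\|_2\ge\mu$.
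\end{enumerate}
\end{lemma}

\begin{proof}
Draw an $hB\times B$ standard Gaussian matrix, with rows indexed by the pairs $(t,r)$, $r\in I(t)$. Put $q_j=n_j+s_j-1\le\min(2B,2s_j/\eta)$ and $\chi=(hB)^{-2/\eta}/(4J)$. By Lemma~\ref{lem:gauss} and a union bound, with probability at least $3/4$ the following holds for every $j$: each submatrix formed by $q_j$ rows and the columns of block $j$ has least singular value at least $\chi/(e\sqrt{q_j})$. In that case, among any $q_j$ rows there is one whose inner product with $\vz$ has modulus at least $\chi/(2eB)$. By Markov's inequality, the Frobenius norm of the whole matrix is at most $2B\sqrt h$ with probability at least $3/4$.

Fix a matrix with both properties and divide it by $2B\sqrt h$. Use its row $(t,r)$ as row $r$ of $\mC_t$, after setting the entries in blocks $0,\dots,i(t)$ to zero. The lemma follows with $\mu=\chi/(4eB^2\sqrt h)$.
\end{proof}

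We can now define $\mH$. Put
\[
\tau=\frac{\mu\omega}{100T},\qquad\theta=8\tau,\qquad\rho=\tau^3,
\]
and note that $(T+8)\theta<\mu$. Let $\mS$ be the diagonal matrix that multiplies block $j$ by $\rho^j$. An input $\vg$ consists of a packet $\vg_v\in\reals^B$ for each internal node $v$ of the binary tree of depth $h$, together with an extra packet $\vg_*\in\reals^B$. To the leaf with address $(\sigma_0,\dots,\sigma_{h-1})\in\{0,1\}^h$ we attach the \emph{trajectory}
\begin{equation}\label{eq:traj}
\begin{gathered}
\vz(0)=\mS\vg_*,\qquad
\vz(t+1)=\mS\bigl(\vz(t)+\tau\sigma_d\,\va(t)\bigr),\\
\va(t)=\mC_t\vz(t)+\rho^{J(t+1)}(\vg_v)_{I(t)} .
\end{gathered}
\end{equation}
Here $d$ is the depth of $t$, the node $v$ is the ancestor of the leaf at depth $d$, and $(\vg_v)_{I(t)}$ is padded with zeros. Thus $\va(t)$ is supported on $I(t)$. The entry of $\mH\vg$ at this leaf is the first coordinate of $\vz(T)$. By induction, $\|\vz(t)\|_2\le(1+2\tau)^t\|\vg\|_2\le2\|\vg\|_2$, so $\|\mH\|\le2\sqrt M$.

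For the next four lemmas we fix a nonempty set $\Gamma$ of leaves, an input $\vg$, and a number
\begin{equation}\label{eq:zeta}
\zeta>\rho^{-J(T+1)}\|\mH^\Gamma\vg\|_2 .
\end{equation}
Let $\mathcal T$ be the subtree formed by $\Gamma$ and its ancestors. We consider only the trajectories of leaves in $\Gamma$. For $v\in\mathcal T$ define
\[
\beta_v=\zeta+\max\{\|\vg_w\|_2: w\text{ is an internal node of $\mathcal T$ equal to or below }v\},
\]
where the maximum of the empty set is zero. Along a trajectory, for $0\le t\le T$, put $\nu(t)=\rho^{J(t+1)}\beta_v$, where $v$ is the node at depth $\lfloor t/Q\rfloor$. Then $\nu(t+1)\le\rho^J\nu(t)$, and $\nu(t)$ bounds the norm of the second term of $\va(t)$.

We append $\nu(t)$ to $\vz(t)$ as a one-dimensional block with index $J$. Let $Z(t)$ be the norm of this extended vector. For $1\le j\le J$, let $L_j(t)$ be the norm of its blocks $0,\dots,j-1$, let $U_j(t)>0$ be the norm of its blocks $j,\dots,J$, and put
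\[
r_j(t)=L_j(t)/U_j(t).
\]
These ratios are nondecreasing in $j$. The first lemma says that each of them is of moderate size at most once.

\begin{lemma}\label{lem:mono}
We have $U_j(t+1)\le2\rho^jU_j(t)$. If $r_j(t)\ge\theta$, then $r_j(t')>1/\theta$ for all $t'>t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}(a),
\begin{equation}\label{eq:abound}
\|\va(t)\|_2\le2U_{i(t)+1}(t)\le2Z(t).
\end{equation}
The vector $\va(t)$ affects the blocks from $j$ onward only if $i(t)\ge j$, and then its norm is at most $2U_j(t)$. Hence $U_j(t+1)\le(1+2\tau)\rho^jU_j(t)$. If $L_j(t)\ge8\tau U_j(t)$, then
\[
L_j(t+1)\ge\rho^{j-1}\bigl(L_j(t)-2\tau L_j(t)-2\tau U_j(t)\bigr)\ge\tfrac12\rho^{j-1}L_j(t).
\]
Thus $r_j(t+1)\ge\theta/(4\rho)>1/\theta$, and the claim follows by induction.
\end{proof}

If $v\in\mathcal T$ has depth $d$, then all trajectories through $v$ agree up to time $dQ$. We define the \emph{order} of $v$ by
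\[
\ord(v)=\max\{j\in[J]: r_j(dQ)\le1/\theta\}.
\]
By \eqref{eq:zeta}, every leaf of $\Gamma$ has $L_1(T)\le\nu(T)$ and so $r_1(T)\le1$. Lemma~\ref{lem:mono} then shows that $r_1(t)<\theta$ for all $t<T$, so the order is well defined. It also shows that the order of a child never exceeds that of its parent.

Call a time $t<T$ \emph{tight} for a trajectory if
\[
r_{i(t)+1}(t)<\theta\qquad\text{and}\qquad\|\va(t)\|_2\le\tau Z(t).
\]
A tight time represents $|I(t)|$ approximate linear equations satisfied by the trajectory. Each branching of $\mathcal T$ produces such equations.

\begin{lemma}\label{lem:branch}
Suppose that both children of a node at depth $d$ belong to $\mathcal T$ and have order at least $j$. Then every time $t$ of depth $d$ with $i(t)<j$ is tight for every trajectory through that node. These times have total weight $B_j$.
\end{lemma}

\begin{proof}
Write $i=i(t)$ and take one trajectory through each child. Both have $r_{i+1}((d+1)Q)\le1/\theta$. By Lemma~\ref{lem:mono}, both have $r_{i+1}(t+1)\le1/\theta$ and $r_{i+1}(t)<\theta$.

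Between times $dQ$ and $t$, only the groups preceding $I(t)$ have been updated. The two trajectories therefore share the values of $\vz(t)_{I(t)}$, $U_{i+1}(t)$, and, by Lemma~\ref{lem:generic}(a), $\va(t)$. For $\sigma=0$ and for $\sigma=1$, the corresponding trajectory gives
\[
\rho^i\|\vz(t)_{I(t)}+\tau\sigma\va(t)\|_2
\le L_{i+1}(t+1)\le\frac{U_{i+1}(t+1)}{\theta}\le\frac{2\rho^{i+1}}{\theta}U_{i+1}(t).
\]
By the triangle inequality, $\tau\|\va(t)\|_2\le(4\rho/\theta)U_{i+1}(t)\le\tau^2Z(t)$.
\end{proof}

In the other direction, a trajectory cannot satisfy many more equations than it has degrees of freedom, unless the input packets themselves are small.

\begin{lemma}\label{lem:count}
Fix a node $v\in\mathcal T$ at depth $d$ and a trajectory through it, and consider the tight times $t\ge dQ$.
\begin{enumerate}
\item[(a)] If $\ord(v)=j<J$, their total weight is at most $(1+4\eta)B_j-1$.
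\item[(b)] In every case, apart from a set of total weight at most $(1+4\eta)B-1$, they satisfy $\|(\vg_w)_{I(t)}\|_2\le10\tau\beta_w$, where $w$ is the node of the trajectory at the depth of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $dQ\le t<T$, define the \emph{phase} of $t$ as the largest $l\in[J]$ with $r_l(t)<\theta$. By Lemma~\ref{lem:mono} the phase is nonincreasing in $t$, so each phase occupies an interval of times. A tight time in phase $l$ has $i(t)<l$, and hence weight at most $s_l$.

Fix $l<J$. A time in phase $l$ has $r_{l+1}(t)\ge\theta$, and we call it \emph{regular} if $r_{l+1}(t)>1/\theta$. By Lemma~\ref{lem:mono}, only the first time of the phase can fail to be regular. At a regular time, $L_l(t)\le\theta Z(t)$ and $\nu(t)\le U_{l+1}(t)\le\theta Z(t)$. If $\vz^l(t)$ denotes the part of $\vz(t)$ in block $l$, it follows that $\|\vz^l(t)\|_2\ge Z(t)/2$. If the time is also tight, then
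\[
\|\mC_t\vz^l(t)\|_2\le\|\va(t)\|_2+\|\vz(t)-\vz^l(t)\|_2+\nu(t)
\le4\theta Z(t)\le8\theta\|\vz^l(t)\|_2 .
\]
By \eqref{eq:abound}, the update at a regular time adds to $\vz^l(t)$ a vector of norm at most $4\tau\|\vz^l(t)\|_2$ and then rescales it. The unit vector in the direction of $\vz^l(t)$ therefore moves by at most $8\tau=\theta$ in each step. Let $\vz_0$ be this unit vector at the first regular time. Every regular tight time of the phase then satisfies
\[
\|\mC_t\vz_0\|_2\le(T+8)\theta<\mu .
\]
By Lemma~\ref{lem:generic}(b), these times have total weight at most $n_l+s_l-2$. Allowing for one irregular time, the tight times in phase $l$ have total weight at most
\begin{equation}\label{eq:phase}
n_l+2(s_l-1)\le(1+2\eta)n_l .
\end{equation}

In case (a), $r_{j+1}(t)>1/\theta$ for all $t\ge dQ$. So only the phases $1,\dots,j$ occur, and all times in phase $j$ are regular. Since $n_1+\dots+n_{j-1}=B_j-1$ and $n_j+s_j-2\le2(n_j-1)\le2\eta B_j$, the total weight is at most
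\[
(1+2\eta)(B_j-1)+2\eta B_j\le(1+4\eta)B_j-1 .
\]

For (b), discard the tight times in phases $1,\dots,J-1$. By \eqref{eq:phase} their total weight is at most $(1+2\eta)(B-1)$. In phase $J$ we have $\|\vz(t)\|_2\le\theta\nu(t)$ and $Z(t)\le2\nu(t)$. At a tight time in this phase,
\[
\rho^{J(t+1)}\|(\vg_w)_{I(t)}\|_2\le\|\va(t)\|_2+\|\vz(t)\|_2\le10\tau\nu(t),
\]
which is the stated bound.
\end{proof}

We now compare the two counts along \emph{heavy paths}~\cite{ST}. Let $m_v$ be the number of leaves of $\Gamma$ equal to or below $v$. The heavy path from $v\in\mathcal T$ descends to a leaf by always moving to a child with the largest count. The children in $\mathcal T$ that it passes over are its \emph{light children}. They satisfy $m_w\le m_v/2$ and $1+\sum_wm_w=m_v$. Put $\gamma=6\eta$, so that $2^\gamma\ge1+4\eta$.

\begin{lemma}\label{lem:order}
Every $v\in\mathcal T$ satisfies $B_{\ord(v)}\ge\min(B,m_v^{1-\gamma})$.
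\end{lemma}

\begin{proof}
We use induction on $m_v$. The claim is clear if $m_v=1$ or $\ord(v)=J$, so suppose that $m_v\ge2$ and $j=\ord(v)<J$.

Let $w$ be a light child of the heavy path from $v$, and let $w'$ be its sibling. Then $m_w\le m_{w'}<m_v$, and both nodes have order at most $j<J$. By induction, $B_{\ord(w)}$ and $B_{\ord(w')}$ are both at least $m_w^{1-\gamma}$. Lemma~\ref{lem:branch} thus gives tight times of total weight at least $m_w^{1-\gamma}$ at the depth of their parent. Applying Lemma~\ref{lem:count}(a) to the trajectory along the heavy path, we obtain
\[
(1+4\eta)B_j\ge1+\sum_wm_w^{1-\gamma}
\ge(m_v/2)^{-\gamma}\Bigl(1+\sum_wm_w\Bigr)=2^\gamma m_v^{1-\gamma}.
\]
Hence $B_j\ge m_v^{1-\gamma}$.
\end{proof}

Recall that $\Omega(\Gamma)$ consists of the coordinates of $\vg_*$ and of the packets at the ancestors of $\Gamma$.

\begin{theorem}\label{thm:tree}
The matrix $\mH$ defined by \eqref{eq:traj} has $\|\mH\|\le2\sqrt M$. For every set $\Gamma$ of $m\ge1$ leaves and every input $\vg$, there are sets $\Gamma_0\subset\Gamma$ and $\Lambda\subset\Omega(\Gamma_0)$ with $|\Gamma_0|\le m/h$ and $|\Lambda|\ge(1-\xi)m$ such that
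\[
\|\vg_\Lambda\|_2\le\omega\|\vg_{\Omega(\Gamma)}\|_2+\kappa_0\|\mH^\Gamma\vg\|_2 .
\]
Here $\kappa_0=\sqrt M\rho^{-J(T+1)}$ satisfies
\[
\log\kappa_0=O\Bigl(\xi^{-3}h\log^5h\,\bigl(\xi^{-1}\log^2h+\log(1/\omega)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
The bound on $\|\mH\|$ was noted after \eqref{eq:traj}. Fix $\zeta$ as in \eqref{eq:zeta}. Call $v\in\mathcal T$ \emph{large} if $m_v^{1-\gamma}\ge B$, and \emph{small} otherwise. Leaves are small, and every small node satisfies
\[
m_v^{1-\gamma}\ge\lambda m_v,\qquad\text{where }\lambda=B^{-\gamma/(1-\gamma)}\ge1-7\eta\log(2h).
\]
Let $o$ be the root and $j=\ord(o)$. We begin by placing the first $B_j$ coordinates of $\vg_*$ in $\Lambda$. The inequality $r_j(0)\le1/\theta$ gives
\begin{equation}\label{eq:root}
\|(\vg_*)_{[B_j]}\|_2\le(\rho/\theta)\bigl(\|\vg_*\|_2+\beta_o\bigr)\le\tau\bigl(\|\vg_*\|_2+\beta_o\bigr).
\end{equation}
If the root is small, then $|\Lambda|\ge\lambda m\ge(1-\xi)m$ by Lemma~\ref{lem:order}, and we take $\Gamma_0=\emptyset$.

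Suppose instead that the root is large, so that $B_j=B$. Take the heavy path from the root, then the heavy path from each of its large light children, and so on. This produces some number $P$ of vertex-disjoint paths, and we let $\Gamma_0$ be the set of their final leaves. The last large node on each path has no large node below it. These $P$ nodes therefore lie above disjoint sets of leaves, which shows that $P\le m/B\le m/h$.

Exactly $P-1$ light children of these paths are large. The small ones account for the $m-P$ leaves outside $\Gamma_0$. By Lemmas~\ref{lem:order} and~\ref{lem:branch}, each light child $w$ contributes tight times of total weight at least $\min(B,m_w^{1-\gamma})$ to its path. The sum of these weights is at least $(P-1)B+\lambda(m-P)$.

Apply Lemma~\ref{lem:count}(b) to each path. For every tight time $t$ that is not discarded, add to $\Lambda$ the coordinates $I(t)$ of the packet on that path at the depth of $t$. These coordinates are distinct and lie in $\Omega(\Gamma_0)$. Hence
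\[
|\Lambda|\ge B+(P-1)B+\lambda(m-P)-P\bigl((1+4\eta)B-1\bigr)
\ge(\lambda-4\eta)m\ge(1-\xi)m .
\]

In both cases, \eqref{eq:root} and Lemma~\ref{lem:count}(b) give
\[
\|\vg_\Lambda\|_2^2\le2\tau^2\|\vg_*\|_2^2+102\,Q\tau^2\sum_v\beta_v^2 ,
\]
where $v$ ranges over the internal nodes of $\mathcal T$. There are at most $hm$ such nodes, and each is equal to or below at most $h$ of them. Thus $\sum_v\beta_v^2\le2h\sum_v\|\vg_v\|_2^2+2hm\zeta^2$, and
\[
\|\vg_\Lambda\|_2^2\le204\,T\tau^2\bigl(\|\vg_{\Omega(\Gamma)}\|_2^2+m\zeta^2\bigr)
\le\omega^2\|\vg_{\Omega(\Gamma)}\|_2^2+M\zeta^2 .
\]
There are only finitely many pairs $(\Gamma_0,\Lambda)$, so we may let $\zeta$ decrease to the bound in \eqref{eq:zeta}. This proves the inequality.

Finally, $J=O(\xi^{-1}\log^2h)$ and $Q=O(J/\eta)=O(\xi^{-2}\log^3h)$, while $\log(1/\rho)=O(\xi^{-1}\log^2h+\log(1/\omega))$. Since $T=hQ$, these give the estimate for $\log\kappa_0$.
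\end{proof}

We close with the lower bound. Its proof selects rows by the maximal-volume principle~\cite{GT}.

\begin{theorem}\label{thm:lower}
Let $\bPhi$ be an $M\times N$ matrix whose columns have norm at most one. Suppose that for every $\Gamma$ of size $m$, every $2$-sparse $\vx$ minimizes $\|\vx'\|_1$ subject to $\bPhi^\Gamma\vx'=\bPhi^\Gamma\vx$. Then for every $1\le n\le N-2$ there is an $n$-sparse unit vector $\vx$ with
\[
\|\bPhi\vx\|_2\le76\,m^{3/2}/n .
\]
\end{theorem}

\begin{proof}
The claim is trivial if $n<6m$. Otherwise put $P=\lfloor n/(6m)\rfloor\ge n/(12m)$ and $\lambda=\pi\sqrt{mn}/P$. Let $\va_i\in\reals^2$ consist of the first two entries of row $i$. Fewer than $m$ rows have $\va_i=0$, since otherwise $m$ rows would annihilate the first coordinate vector. For the other rows, let $\vf_i\in\reals^n$ consist of entries $3,\dots,n+2$ divided by $\|\va_i\|_2$. Sort these rows into $P$ classes according to the line spanned by $\va_i$, with each class covering an angle $\pi/P$.

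Fix a class. There is a unit vector $\vx_0\in\reals^2$ such that $c_i=\langle\va_i,\vx_0\rangle/\|\va_i\|_2$ satisfies $|c_i|\le\pi/(2P)$ throughout the class. Choose a subset $\Gamma$ of the class that maximizes $\lambda^{-|\Gamma|}$ times the volume spanned by $(\vf_i)_{i\in\Gamma}$, where the empty set has volume one. By maximality, every $\vf_i$ in the class is within distance $\lambda$ of the span of the chosen vectors, and every chosen vector is at distance at least $\lambda$ from the span of the others. The dual basis $(\vd_i)_{i\in\Gamma}$ therefore satisfies $\|\vd_i\|_2\le1/\lambda$.

We claim that $|\Gamma|<2m$. If not, take $2m$ of its elements. Averaging over signs $\sigma_i=\pm1$ on these elements shows that for some choice of signs, the vector $\vz=\sum_i\sigma_ic_i\vd_i$ satisfies
\[
\|\vz\|_2^2\le2m\Bigl(\frac{\pi}{2P\lambda}\Bigr)^2=\frac1{2n}.
\]
After reversing all signs if necessary, at least $m$ of them are positive, and for those indices $\langle\vf_i,\vz\rangle=c_i$. Place $\vx_0$ in coordinates $1,2$ and $\vz$ in coordinates $3,\dots,n+2$. These two signals have the same measurements on $m$ rows, while $\|\vz\|_1<1\le\|\vx_0\|_1$. This contradicts the hypothesis.

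Let $V$ be the space of vectors supported on coordinates $3,\dots,n+2$ that are annihilated by the chosen rows of every class and by the rows with $\va_i=0$. Then $\dim V\ge n-3mP\ge n/2$. The projection of row $i$ onto $V$ has norm at most $\lambda\|\va_i\|_2$. The restriction of $\bPhi$ to $V$ therefore has squared Frobenius norm at most $\lambda^2\sum_i\|\va_i\|_2^2\le2\lambda^2$. Hence some unit vector $\vx\in V$ satisfies
\[
\|\bPhi\vx\|_2\le\frac{2\lambda}{\sqrt n}=\frac{2\pi\sqrt m}{P}\le\frac{76\,m^{3/2}}{n}.\qedhere
\]
\end{proof}

\end{document}
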